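\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{notn}{Notation}
\newcommand{\tl}{\operatorname{tail}}
\newcommand{\hd}{\operatorname{head}}

\title{Two Equiprobable Next Hops: Near-Optimal Lossy Routing With Size-Independent Overload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper bounds the load imbalance caused by equiprobable forwarding in networks with fixed link drop probabilities, where a packet may be delivered to any sink. Consider a loop-free stationary policy whose routes are all within a factor $\alpha$ of the best reliability. We show that it can be replaced by one in which each forwarding node uses one of its links, or two with equal probability, while the peak node load grows by a factor $O(1/\alpha)$. If nodes may also be silenced, such policies compete with arbitrary routing schemes: the shortfall from the uncapacitated optimum grows by at most $1+\epsilon$, and the peak load by $O(\epsilon^{-2})$. The constants do not depend on network size, degree or drop probabilities. Both results follow from a rounding theorem: every acyclic flow can be made to split evenly so that each node carries at most a constant multiple of the largest original load at or upstream of it. This also determines, up to a constant factor, the worst-case price of even splitting in terms of how far node capacities fall along a path. The construction is centralized and takes polynomial time.
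\end{abstract}

\section{Introduction \& Motivation}
Hop-by-hop protocols may be classified by how a node divides its traffic. It may use a single next hop, several next hops with arbitrary weights, or several with equal weights, as in equal-cost multipath routing~\cite{FT04}. In a wireless network the division must serve two purposes. Packets should follow reliable routes~\cite{ETX}, and no node should relay so much that it congests or drains its battery~\cite{CT04}. With arbitrary weights, the trade-off is a linear program. With equal weights, it is a combinatorial problem.

The GODDeS algorithm of Chattopadhyay~\cite{Ch10} belongs to the third class. A supervisor disables links so as to maximize delivery probabilities, and each node chooses uniformly among the links that remain. It is argued in~\cite{Ch10} that this makes good use of multiple paths and resists congestion. No bound on load is proved there, and energy-aware control and multiple sinks are left to future work. Enabling every good link is not enough. If $n$ unit sources each have perfect links to a private sink and to a common sink, the common sink receives $n/2$, although peak load $1$ is possible. The underlying question concerns the control class itself: \emph{can link disabling and equiprobable choice deliver packets nearly optimally and balance the load at the same time?}

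Reported results concern lossless networks. With equal node capacities and $k$ sinks, single next hops cost a factor $\Theta(\log k)$~\cite{CKL07}, whereas two next hops with arbitrary weights cost a factor $2$~\cite{DSVW07}. Whether two \emph{equal} weights also cost a constant is the halfluent flow question of Donovan, Shepherd, Vetta and Wilfong~\cite{DSVW07,Sh09}. For capacities that grow toward the sinks, polylogarithmic bounds follow from work on single next hops~\cite{SVW15}. For unrestricted capacities, even splitting can lose a factor linear in the network size~\cite{FT04}, and the best even splitting is hard to approximate~\cite{CKS17}.

In this paper we obtain bounds that are independent of network size. There is an absolute constant $\Gamma$ with the following properties.
\begin{enumerate}
\item Every acyclic flow can be rounded to one that splits evenly over at most two arcs, with the load of each node at most $\Gamma$ times the largest original load at or upstream of it (Proposition~\ref{propmain}).
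\item A loop-free stationary policy whose routes are all within a factor $\alpha$ of the best reliability can be made equiprobable. The guarantee on routes is kept, and the peak load grows by at most $\Gamma/\alpha$ (Proposition~\ref{proproute}).
\item If nodes may be silenced, an equiprobable policy matches the shortfall of any routing scheme from the uncapacitated optimum within $1+\epsilon$, at no more than $16\Gamma/\epsilon^2$ times its peak load (Proposition~\ref{propglobal}).
\end{enumerate}

The halfluent question is the case of the first result in which there is only one scale of load. Loss creates many scales. A packet that has little chance of delivery contributes little throughput but occupies a node fully. Measured in deliverable traffic, equal capacities can therefore grow exponentially along a route. A rounding that loses a constant factor at each scale loses an unbounded factor overall, because the errors of one scale become the input of the next.

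We avoid this with two procedures whose errors at larger scales are \emph{additive}. The first separates split traffic within a scale. It uses the alternating cycles of Dinitz, Garg and Goemans~\cite{DGG99}, related to the sawtooth cycles of~\cite{CKL07}, together with new rules for fixing flow early. The second makes the splits even at all scales at once. It combines the counting argument of Beck and Fiala~\cite{BF81} with the observation, used in~\cite{DSVW07}, that repeated halving keeps a surplus bounded.

Section~\ref{sec2} fixes the terminology of flows, and Section~\ref{sec3} expresses lossy routing in it. Section~\ref{sec4} develops the two procedures and proves the main results. Sections~\ref{sec5} and~\ref{sec6} discuss implementation and tightness, and Section~\ref{sec7} concludes.

\section{Background: Acyclic Flows}\label{sec2}
\begin{defn}[Flow]
Consider a finite acyclic directed graph with supplies $d_v\ge0$. Nodes without out-arcs are sinks. For a vector $x\ge0$ on the arcs, the \emph{load} of $v$ is
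\[
x(v)=d_v+\sum_{\hd e=v}x_e .
\]
The vector is a \emph{flow} if $x(v)=\sum_{\tl e=v}x_e$ at every non-sink. The \emph{share} of an arc with a loaded tail is $x_e/x(\tl e)$.
\end{defn}

\begin{defn}[Halfluent Flow~\cite{DSVW07}]
A flow is \emph{halfluent} if every share is $0$, $\frac12$ or $1$.
\end{defn}

\begin{notn}
The support of a flow is its set of positive arcs. The \emph{upstream peak} $\overline{x}(v)$ is the maximum of $x(w)$ over $w=v$ and all ancestors $w$ of $v$ in the support of $x$. Flows that are compared always have the same supplies. Statements about running time assume rational data.
\end{notn}

\begin{defn}[Plain Node]
A node is \emph{plain} in a flow if neither it nor any of its ancestors in the support has more than one out-arc in the support.
\end{defn}

\section{Modeling Lossy Networks as Flows}\label{sec3}
We use the link model of~\cite{Ch10}, with any number of sinks. Drops are independent, their probabilities do not depend on load, and packets are neither copied nor retransmitted.

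\begin{defn}[Lossy Network]
A lossy network is a directed graph, possibly with cycles, together with a set of sinks that have no out-links. Link $e$ succeeds with probability $p_e\in(0,1]$, and node $v$ generates packets at rate $r_v\ge0$. The reliability of a path $P$ is $p(P)=\prod_{e\in P}p_e$. We assume that every node can reach a sink, and write $\nu_v$ for the largest reliability of a path from $v$ to a sink. At a sink, $\nu_v=1$.
\end{defn}

The vector $\nu$ is the Utopian performance of~\cite{Ch10}, and $U=\sum_v r_v\nu_v$ is the best throughput when load is ignored.

\begin{defn}[Traffic]
A \emph{traffic} is a vector $t\ge0$ of transmission rates such that
\[
\sum_{\tl e=v}t_e\ \le\ L(v):=r_v+\sum_{\hd e=v}p_et_e
\]
at every non-sink. Its \emph{peak load} is $\max_vL(v)$. Its \emph{throughput} $D$ is the sum of $L$ over the sinks, and its \emph{shortfall} is $U-D$.
\end{defn}

The mean rates of any routing scheme form a traffic, even if the scheme is centralized, depends on history or discards packets.

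\begin{defn}[Policies]
A stationary \emph{policy} $\pi$ either makes a non-sink \emph{silent}, by disabling all its out-links, or gives it a probability distribution on them. Links of positive probability are \emph{enabled}. The policy is \emph{two-way equiprobable} if every distribution is uniform on one or two links. For $0<\alpha\le1$, it is \emph{$\alpha$-reliable} if
\begin{enumerate}
\item the enabled links form no cycle and enter no silent node;
\item every enabled path from a node $v$ to a sink has reliability at least $\alpha\nu_v$.
\end{enumerate}
\end{defn}

A $(1-\epsilon)$-reliable policy without silent nodes is globally $\epsilon$-optimal in the sense of~\cite{Ch10}. If $\pi(P)$ denotes the product of the probabilities along $P$, the loads of a loop-free policy are
\begin{equation}\label{eqload}
L(v)=\sum_w\ \sum_{P:w\to v}r_w\,\pi(P)\,p(P).
\end{equation}

\begin{lem}[Lifting]\label{lemlift}
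Let $\pi$ be $\alpha$-reliable, with $L(v)\le C_v$ for budgets $C_v$ that do not decrease along enabled links. On the non-silent nodes and enabled links, let $x$ be the flow with supplies $r_v\nu_v$ and shares $\pi$.
\begin{enumerate}
\item We have $\overline{x}(v)\le C_v\nu_v/\alpha$.
\item Let $z$ be another flow on these links, and let $\pi'$ forward according to its shares, using any one enabled link where $z(v)=0$. Then $\pi'$ is $\alpha$-reliable, and its load at a non-silent node is at most $z(v)/\nu_v$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
\textit{(Statement 1.)} Let $\mu_v$ be the smallest reliability of an enabled path from $v$ to a sink, so that $\alpha\nu_v\le\mu_v\le\nu_v$. An enabled path $P:w\to v$ satisfies $\alpha\nu_w\le\mu_w\le p(P)\mu_v$. By~\eqref{eqload},
\[
x(v)=\sum_{w,P}r_w\nu_w\pi(P)\le L(v)\mu_v/\alpha\le C_v\mu_v/\alpha .
\]
The last expression does not decrease along enabled links, so it also bounds $\overline{x}(v)$.

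\textit{(Statement 2.)} Every route of $\pi'$ is a route of $\pi$. Since $p(P)\nu_v\le\nu_w$ for $P:w\to v$, multiplying~\eqref{eqload} for $\pi'$ by $\nu_v$ gives at most $\sum_{w,P}r_w\nu_w\pi'(P)=z(v)$.
\end{IEEEproof}

\section{Rounding Across All Scales}\label{sec4}
\subsection{Separating Split Traffic}
Let $x$ be a flow. Suppose that some nodes are designated \emph{small}, that every ancestor of a small node is small, and that $x(v)\le1$ at small nodes. Our first aim is to prevent two streams that have been split from meeting at a small node.

Add a node $\top$, which is not small, and join each sink to it by an arc carrying the load of that sink. Algorithm~\ref{alg1} maintains a flow $y=f+g$, with a \emph{fixed} part $f$ and an \emph{open} part $g$. Initially $f=0$ and $g=x$. An arc is \emph{open} if $g_e>0$. The \emph{stock} of a node is
\[
s(v)=d_v+\sum_{\hd e=v}f_e-\sum_{\tl e=v}f_e\ \ge0,
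\]
so $g$ is a flow with supplies $s$. To \emph{shift} an amount along $e$ is to transfer it from $g_e$ to $f_e$. This moves stock from the tail to the head and leaves $y$ unchanged.

Nodes are initially \emph{hidden} and later become \emph{exposed}; $\top$ stays hidden. A \emph{root} is an exposed node with no open in-arc.

\begin{defn}[Secure Node]
A node is \emph{secure} if every path of open arcs from it to a hidden small node has total stock at least $1$ on its exposed nodes.
\end{defn}

Nodes that are not small are always secure. Hidden small nodes never are, because of the path of length zero.

\begin{algo}[Separation]\label{alg1}
While an open arc exists, apply the first possible rule. Rules (a3) and (a4) share one priority, and are applied at the first eligible node in a topological order.
\begin{itemize}
\item[(a1)] \emph{Expose} a hidden node other than $\top$ that has no open in-arc, or exactly one, whose tail is exposed.
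\item[(a2)] \emph{Advance.} If a root has exactly one open out-arc, shift all its stock along that arc.
\item[(a3)] \emph{Shed.} Let $v$ be exposed with $s(v)\ge3$. If an out-arc has $g_e\ge1$, shift $\min\{g_e,s(v)-1\}$ along it. Otherwise choose open out-arcs of total open flow $q\in[1,2)$, and transfer these arcs and $q$ units of stock to a new root, a copy of $v$.
\item[(a4)] \emph{Clear.} Let $v$ be exposed with $s(v)>0$. If all its open out-arcs have secure heads, shift all its stock along these arcs in any feasible way.
\item[(a5)] \emph{Push.} Take the cycle of Lemma~\ref{lemcycle}. Increase $g$ on its forward arcs and decrease $g$ equally on its backward arcs, until an arc ceases to be open.
\end{itemize}
Finally, identify each copy with its original and delete $\top$.
\end{algo}

No arc is ever reopened. Hence an exposed node has at most one open in-arc, and the tail of that arc is exposed. The exposed nodes thus form out-trees under the open arcs. For exposed $v$, let $S(v)$ be the total stock of its proper ancestors in its tree.

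\begin{lem}[Alternating Cycle]\label{lemcycle}
Suppose that an open arc exists and none of (a1)--(a4) applies. Then the open arcs contain an undirected simple cycle, traversed so that every forward arc has an exposed tail, and every exposed head $v$ of a forward arc has $S(v)<7$.
\end{lem}
\begin{IEEEproof}
We first extend any open out-arc of a root to a directed path ending at its first hidden node. Call this path a \emph{lane}. Continue arbitrarily through exposed nodes of zero stock. If an exposed node of positive stock is met, it has an insecure out-neighbor, since (a4) does not apply. From that neighbor, follow a path of exposed stock less than $1$ to a hidden node. Every exposed stock is below $3$, since (a3) does not apply. So the exposed nodes of a lane hold less than $3+3+1$ in total.

The topologically first node with an open out-arc is a root, by (a1). Follow a lane from it to a hidden node $h$. This node has a second open in-arc. For $h\ne\top$, that follows from (a1). For $h=\top$, the root has a second open out-arc by (a2), and this arc extends to an open path to $\top$. That path cannot rejoin the lane at an exposed node.

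Leave $h$ backward along a second open in-arc, and continue backward along open arcs until a root is reached. By (a2), we can leave this root along a different out-arc and its lane. Repeat. The walk never immediately retraces an arc, so its first repeated node closes a simple cycle. Every forward arc of this cycle belongs to a lane.
\end{IEEEproof}

The cycle has a backward arc because the graph is acyclic. Hence (a5) is well defined.

\begin{prop}[Separation]\label{propsep}
Algorithm~\ref{alg1} has the following properties.
\begin{enumerate}
\item It ends in polynomial time, with a flow $y$ whose support is contained in that of $x$.
\item Every node, small or not, has $y(v)\le x(v)+7$.
\item Every small node has at most one in-arc in the support of $y$ whose tail is not plain in $y$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
We first observe that \emph{a secure node stays secure}. Rules (a1) and (a5) create no new paths to hidden small nodes and lower no stock. After (a2), no open path uses the root concerned. After (a3), both $v$ and its copy, if any, hold stock at least $1$. After (a4), any relevant path through $v$ continues to a head that was secure, and no stock at or below that head has fallen.

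\textit{(Statement 1.)} Count as an event each exposure, each creation of a copy, each arc ceasing to be open, and each node becoming secure. A copy refines the partition of the arcs by their tails, so the number of events is linear in the size of the graph. Between events, only the shifts of (a3) and (a4) occur. They leave stock $1$ and $0$ respectively at $v$, and raise stocks only at later nodes. Thus each node is treated at most twice between events. Only open arcs ever gain flow, so the support does not grow.

\textit{(Statement 2.)} Only (a5) changes $y$. It never increases an out-arc of a hidden node, so $y(v)\le x(v)$ while $v$ is hidden. For an exposed original node, put
\[
H(v)=d_v+\sum_{\hd e=v}f_e+S(v).
\]
The open inflow of $v$ is at most $S(v)$, and so $y(v)\le H(v)$.

No rule increases $H(v)$. Stock reaches $v$ or one of its tree ancestors only from another tree ancestor. Losing an open arc can only remove ancestors. A copy takes its stock from the node that it replaces as an ancestor.

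Until the first push that increases the in-arc of the exposed node $v$, we still have $y(v)\le x(v)$. Just before that push, $S(v)<7$ by Lemma~\ref{lemcycle}. Hence $H(v)<x(v)+7$ from then on.

\textit{(Statement 3.)} For the analysis, \emph{mark} every node at which (a3) or (a4) is applied, and every copy. Also mark the head of every shift out of a marked node, including the shifts of (a3) and (a4). We claim that marked nodes are secure.

For the node at which (a3) or (a4) is applied, for a copy, and for the heads in (a4), this is immediate. It remains to consider the head $w$ of a shift in (a3), or of a shift in (a2) from a marked root.

Suppose that $w$ is hidden and small. The arc then has open flow at least $1$: by the rule in (a3), and by the security of the root in (a2). Since $y(w)\le1$, it is the only open in-arc of $w$. Rule (a1) would have been applied first, a contradiction.

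So $w$ is exposed or not small, and in the latter case it is secure. If $w$ is exposed, then in (a3) it receives at least one unit of stock. In (a2) it receives the whole stock of a secure root all of whose open paths run through $w$. In both cases $w$ becomes secure, which proves the claim.

Next, an unmarked root to which (a2) is applied is plain in the final flow. It has made no earlier shift and has no copy, so exactly one of its out-arcs ends with positive flow. It has no open in-arc. Each in-arc with positive fixed flow received that flow through (a2) from an unmarked root, and such roots are plain by induction on time.

Finally, a hidden small node is insecure and hence unmarked. All the fixed flow that it receives while hidden therefore comes from plain nodes. When it is exposed, it has at most one open in-arc, and only this arc can have a tail that is not plain.
\end{IEEEproof}

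We now apply this result at every scale. Let $x$ be any acyclic flow, and delete its unused arcs and unloaded nodes.

\begin{defn}[Levels]
The \emph{level} $\kappa(v)$ is the least integer power of $160$ with $\overline{x}(v)\le0.95\,\kappa(v)$. Levels do not decrease along arcs. An arc is \emph{flat} if its ends have the same level, and \emph{rising} otherwise. A node is \emph{locally plain} in a flow if it, and every node joined to it by a directed path of flat support arcs ending at it, has at most one out-arc in the support.
\end{defn}

\begin{lem}[Separation at All Levels]\label{lemlevels}
One can compute a flow $y$ on the support of $x$ such that $y(v)\le8\kappa(v)$, and each node has at most one flat in-arc in the support of $y$ whose tail is not locally plain.
\end{lem}
\begin{IEEEproof}
Treat the levels that occur in increasing order. For level $\kappa$, restrict the current flow to nodes of level at least $\kappa$, and count inflow from lower levels as supply. Apply Proposition~\ref{propsep} in units of $\kappa$, with the nodes of level $\kappa$ as the small nodes. This is allowed, because the earlier applications leave each of them with load at most
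\[
0.95\kappa+7\kappa\sum_{i\ge1}160^{-i}\le\kappa .
\]
Afterward their loads are at most $8\kappa$, and Statement~3 gives the required structure. Later applications change no arc whose tail has level at most $\kappa$.
\end{IEEEproof}

\subsection{Making the Splits Even}
Fix the flow $y$ of Lemma~\ref{lemlevels}, and again delete unused arcs and unloaded nodes. The following structure is defined once, from $y$.

Call a node \emph{minor} if it is locally plain and has a flat out-arc, and \emph{major} otherwise. Flat arcs into a minor node come only from minor nodes. By Lemma~\ref{lemlevels}, a major node has at most one flat in-arc from a major node. We call this arc its \emph{feed}.

The \emph{cell} of a major node $v$ consists of $v$ and the minor nodes whose unique onward path first meets a major node at $v$. For a flow $z$, the \emph{intake} $I_z(v)$ is the total supply of the cell plus the flow on rising arcs entering it. Then $z(v)$ equals $I_z(v)$ plus the flow on the feed. The minor nodes of the cell have load at most $I_z(v)$.

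\begin{defn}[Segments]
An arc is \emph{heavy} if its share in $y$ exceeds $\frac12$. Heavy feeds partition the major nodes into directed paths, each within one level $\kappa$. Scan each path from its start, ending a \emph{full segment} as soon as the accumulated intake in $y$ reaches $17\kappa$. Any remainder is a segment that is not full. The level of a segment $\sigma$ is $\kappa(\sigma)$, and $I_z(\sigma)=\sum_{v\in\sigma}I_z(v)$.
\end{defn}

Since $I_y(v)\le y(v)\le8\kappa(v)$, every segment has $I_y(\sigma)<25\kappa(\sigma)$.

Consider the flows $z$ that satisfy
\begin{equation}\label{eqhalf}
\begin{aligned}
z_e&\ge\tfrac12z(\tl e)&&\text{if $e$ is heavy},\\
z_e&\le\tfrac12z(\tl e)&&\text{otherwise}.
\end{aligned}
\end{equation}
Initially we also impose the \emph{intake equation} $I_z(\sigma)=I_y(\sigma)$ for every segment, and the \emph{guard} $z(v)=y(v)$ at the last node of every full segment. This defines a polytope containing $y$.

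An arc is \emph{free} in $z$ if $z_e\notin\{0,\frac12z(\tl e),z(\tl e)\}$. Start a random walk along a free arc $e$, and let it follow the shares of $z$. Let $h_\sigma(e)$ be the probability that it uses a rising arc, possibly $e$ itself, entering a cell of $\sigma$. The \emph{sensitivity} of $\sigma$ is
\[
X(\sigma)=\sum_{e\text{ free}}\frac{\kappa(\tl e)}{\kappa(\sigma)}\,h_\sigma(e).
\]
The walk enters each higher level at most once. Hence, if there are $F$ free arcs,
\begin{equation}\label{eqsum}
\sum_\sigma X(\sigma)\le F\sum_{i\ge1}160^{-i}=\frac{F}{159}.
\end{equation}

\begin{algo}[Halving]\label{alg2}
Repeat the following steps.
\begin{itemize}
\item[(b1)] Compute a vertex $z$ of the current polytope.
\item[(b2)] \emph{Lock} each arc that is not free. That is, add the permanent equation $z_e=0$ if its flow is zero, and otherwise the linear equation fixing its share at $\frac12$ or $1$. A segment is \emph{halved} if a feed between two of its nodes is locked at zero flow or at share $\frac12$.
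\item[(b3)] If a halved segment has a guard, delete the guard. Otherwise, stop if no arc is free. Otherwise, delete the intake equation of a segment with $X(\sigma)\le4/159$.
\end{itemize}
\end{algo}

\begin{prop}[Halving]\label{prophalf}
Step (b3) can always be carried out. Algorithm~\ref{alg2} ends in polynomial time, with a halfluent flow satisfying $z(v)\le78\kappa(v)$.
\end{prop}
\begin{IEEEproof}
Steps (b2) and (b3) keep the current point feasible, so the polytope is never empty. Every full segment is always guarded or halved. We prove, by induction on the iterations, that each computed flow satisfies
\begin{align}
|I_z(\sigma)-I_y(\sigma)|&\le\kappa(\sigma),\label{eqint}\\
z(v)&\le78\kappa(v),\label{eqbd}
\end{align}
and that (b3) is then possible. Within an iteration, we prove~\eqref{eqint} and~\eqref{eqbd} by induction on the level.

\textit{(Intakes.)} Assume~\eqref{eqbd} at all levels below $\kappa(\sigma)$. If the intake equation of $\sigma$ is present, there is nothing to prove. Otherwise, let $z^0$ be the flow at the time of its deletion, with shares $\pi^0$, probabilities $h^0_\sigma$ and sensitivity $X^0(\sigma)$. Arcs and nodes unused by $z^0$ remain unused and may be ignored. Put
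\[
\xi_e=z_e-\pi^0_e\,z(\tl e).
\]
The locks give $\xi_e=0$ unless $e$ was free in $z^0$. Both flows satisfy~\eqref{eqhalf}, so $|\xi_e|\le\frac12z(\tl e)$. The difference $\Delta=z-z^0$ satisfies
\[
\Delta_e=\xi_e+\pi^0_e\sum_{\hd e'=\tl e}\Delta_{e'} .
\]
Solving in topological order shows that $\Delta$ is the sum over $e$ of $\xi_e$ times the expected arc usage of the walk started along $e$. Since $I_{z^0}(\sigma)=I_y(\sigma)$, it follows that
\[
I_z(\sigma)-I_y(\sigma)=\sum_e\xi_e\,h^0_\sigma(e).
\]
Only arcs with tails below level $\kappa(\sigma)$ contribute, and for these $|\xi_e|\le39\kappa(\tl e)$. The absolute value of the sum is therefore at most
\[
39\,\kappa(\sigma)X^0(\sigma)\le\tfrac{156}{159}\kappa(\sigma).
\]
This proves~\eqref{eqint}.

\textit{(Loads.)} Fix a level $\kappa$ at which~\eqref{eqint} holds. Every segment there has intake at most $26\kappa$. We show that the feed entering each segment carries at most $52\kappa$, taking the segments in the topological order of their first nodes.

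If this holds for $\sigma$, all nodes in its cells have load at most $78\kappa$. A feed leaving $\sigma$ that is not heavy then carries at most $39\kappa$, by~\eqref{eqhalf}. A heavy feed can leave $\sigma$ only from its last node, and only if $\sigma$ is full. That node has load at most $8\kappa$ if $\sigma$ is guarded, and at most $\frac12\cdot52\kappa+26\kappa=52\kappa$ if $\sigma$ is halved. This proves the claim and~\eqref{eqbd}.

\textit{(Progress.)} Suppose that no guarded segment is halved, and that there are $F>0$ free arcs, with $n$ distinct tails. Shares sum to $1$, so no node has exactly one free out-arc. Hence $n\le F/2$.

Each guarded segment $\sigma$ contains at least two of these tails. Indeed, its internal feeds have shares in $(\frac12,1]$, and those with share below $1$ are free. If at most one were free, its last node would have load greater than $\frac12I_z(\sigma)$, which is at least $8\kappa(\sigma)$ by~\eqref{eqint}. That contradicts the guard. So there are at most $n/2\le F/4$ guards.

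At any one of the $n$ tails, perturb the free out-arcs by amounts summing to zero, and propagate the perturbation downstream according to the current shares. These perturbations preserve flow conservation and all locks. They are triangular in topological order, so they span a space of dimension $F-n\ge F/2$. A small move in either direction within this space also preserves nonnegativity and~\eqref{eqhalf}: these inequalities are strict on free arcs, and the other arcs keep their shares or stay at zero.

Since $z$ is a vertex, the guards and intake equations must together number at least $F/2$. Thus at least $F/4$ intake equations are present. By~\eqref{eqsum}, one of them has $X(\sigma)\le4/159$.

Every iteration except the last deletes a guard or an intake equation. The number of iterations is therefore linear in the number of nodes, and each solves a linear program of polynomial size. At the end no arc is free, so $z$ is halfluent.
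\end{IEEEproof}

\subsection{Global Guarantees}
Put $\Gamma=14000$. We have not tried to optimize this constant.

\begin{prop}[Rounding Theorem]\label{propmain}
For every acyclic flow $x$, one can compute in polynomial time a halfluent flow $z$, with support contained in that of $x$, such that
\[
z(v)\le\Gamma\,\overline{x}(v)\qquad\text{for every node }v.
\]
\end{prop}
\begin{IEEEproof}
Apply Lemma~\ref{lemlevels} and Proposition~\ref{prophalf}. We have $\kappa(v)<160\,\overline{x}(v)/0.95$, and $78\cdot160/0.95<\Gamma$.
\end{IEEEproof}

\begin{prop}[Reliable Routes With Balanced Load]\label{proproute}
Suppose that an $\alpha$-reliable policy has loads at most $C_v$, where the budgets $C_v$ do not decrease along its enabled links. One can compute in polynomial time a two-way equiprobable, $\alpha$-reliable policy with the same silent nodes and with loads at most $\Gamma C_v/\alpha$.
\end{prop}
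\begin{IEEEproof}
Apply Proposition~\ref{propmain} to the flow of Lemma~\ref{lemlift}, and use both statements of that lemma. A silent node has load $r_v$ under both policies.
\end{IEEEproof}

In particular, take $\alpha=1$ and equal budgets. Among loop-free policies that send every packet along a most reliable route, some two-way equiprobable policy comes within a factor $\Gamma$ of the least peak load.

We next remove all assumptions on the scheme used for comparison. The method is to round within the support of an optimum computed with extra capacity, as in the Lagrangian technique of Linhares and Swamy~\cite{LS18}; see also~\cite{STVZ25}.

\begin{prop}[Comparison With Arbitrary Routing]\label{propglobal}
Suppose that some traffic has throughput $D$ and peak load at most $C>0$, and let $0<\epsilon\le1$. One can compute in polynomial time a loop-free, two-way equiprobable policy, possibly with silent nodes, whose peak load is at most $16\Gamma C/\epsilon^2$ and whose throughput $D'$ satisfies
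\[
U-D'\le(1+\epsilon)(U-D).
\]
\end{prop}
\begin{IEEEproof}
Put $\delta=\epsilon/4$ and $K=C/\delta$. Let $t^\star$ maximize throughput among traffics of peak load at most $K$.

The dual of this linear program has a variable $\tau_v\ge0$ for each load bound, and a variable $b_v\ge0$ for each non-sink. Set $b_v=1$ at sinks, $a_v=b_v-\tau_v$, and $W=\sum_vr_va_v$. The dual minimizes $W+K\sum_v\tau_v$ subject to
\[
p_e\,a_{\hd e}\le b_{\tl e}\qquad\text{for all links }e.
\]
The choice $b=\nu$, $\tau=0$ is feasible, so an optimal solution has $W+K\sum\tau_v\le U$. The same solution is dual feasible for capacity $C$, so $D\le W+C\sum\tau_v$. Together these give
\begin{equation}\label{eqdual}
U-D\ge(1-\delta)(U-W).
\end{equation}

Let $Z=\{v:a_v\ge\delta\nu_v\}$. A non-sink in $Z$ has $b_v>0$, so by complementary slackness it forwards its whole load in $t^\star$. If $v\in Z$ and $e=(v,w)$ has $t^\star_e>0$, then
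\begin{equation}\label{eqmono}
p_ea_w=b_v\ge a_v .
\end{equation}
Since $p_e\nu_w\le\nu_v$, it follows that $w\in Z$. By~\eqref{eqmono}, any cycle of used links in $Z$ is lossless. Cancel such cycles; this preserves feasibility and optimality.

Let each loaded non-sink in $Z$ forward in the proportions of $t^\star$, and silence all other non-sinks. The loads of this policy are at most those of $t^\star$, and hence at most $K$. Multiplying~\eqref{eqmono} along an enabled path from $v\in Z$ to a sink, where $a\le1$, shows that the path has reliability at least $a_v\ge\delta\nu_v$. The policy is therefore $\delta$-reliable. Proposition~\ref{proproute} gives a two-way equiprobable policy on a subset of its links, with peak load at most $\Gamma K/\delta=16\Gamma C/\epsilon^2$.

Consider a node with $r_v>0$. If $v\in Z$, its packets are delivered with probability at least $a_v$. Its shortfall per packet is then at most $\nu_v-a_v$, which is nonnegative. If $v\notin Z$, its shortfall per packet is at most $\nu_v<(\nu_v-a_v)/(1-\delta)$. Summing and using~\eqref{eqdual},
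\[
U-D'\le\frac{U-W}{1-\delta}\le\frac{U-D}{(1-\delta)^2}\le(1+\epsilon)(U-D).
\]
This completes the proof.
\end{IEEEproof}

\section{Properties \& Implementation Details}\label{sec5}
The policies above are supervisors in the sense of~\cite{Ch10}: their only control action is to disable links. A node stores at most two neighbor identities and uses at most one fair coin per packet. Packets carry no routing state, and since the enabled links are acyclic, no packet visits a node twice. Computing the supervisor, however, requires the rates and drop probabilities of the whole network.

A policy without silent nodes can also be installed through equal-cost multipath routing to the nearest sink. Let $\phi(v)$ be the largest number of links on an enabled path from $v$ to a sink. Give each enabled link $(v,w)$ the weight $\phi(v)-\phi(w)\ge1$, and every other link a weight above $\max\phi$. The shortest paths to the set of sinks are then exactly the enabled paths.

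\section{Tightness \& Discussion}\label{sec6}
Proposition~\ref{propmain} compares a node with its upstream peak rather than with its own original load. This cannot be avoided. For positive node capacities $c$ on an acyclic graph, define the \emph{bottleneck ratio} $\beta$ as the maximum of $c(w)/c(v)$ over pairs in which $w$ equals $v$ or is an ancestor of $v$. Thus $\beta=1$ whenever capacities do not decrease along arcs, however widely they range.

\begin{prop}[Price of Even Splitting]
If an acyclic network has a flow with loads at most $c$, it has a halfluent flow with loads at most $\Gamma\beta c$. For every integer $\beta\ge2$, there is such a network in which every flow that splits evenly, over any number of arcs, loads some node to at least $\beta/2$ times its capacity.
\end{prop}
\begin{IEEEproof}
The first statement follows from Proposition~\ref{propmain}, because $\overline{x}(v)\le\beta c(v)$.

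For the second, we adapt the example of Fortz and Thorup~\cite{FT04}. Take a directed path of $\beta$ nodes of capacity $\beta$, with supply $\beta$ at the first. Join each to its own sink of capacity $1$. Sending one unit to each sink is feasible. Under even splitting, the first node that uses its sink sends at least $\beta/2$ there.
\end{IEEEproof}

The second next hop is also necessary. Chen et al.~\cite{CKL07} give lossless networks with $k$ sinks that admit a flow of peak load $1$, but in which every single-next-hop flow has peak load at least $1+\frac12+\dots+\frac1k$.

The two guarantees for lossy networks differ in kind. Proposition~\ref{proproute} protects every non-silent source, but restricts the routes of the policy used for comparison. Proposition~\ref{propglobal} allows any scheme for comparison, but bounds only the total shortfall. It gives up at most $\epsilon(U-D)$ of throughput, which is small relative to $D$ when $\epsilon U/D$ is small.

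\section{Conclusions \& Future Work}\label{sec7}
Link disabling with a fair choice between two neighbors combines near-optimal delivery with a load guarantee that is independent of the size of the network and of its drop probabilities. This follows from a rounding of acyclic flows whose errors do not accumulate across scales of load. The following questions remain.
\begin{enumerate}
\item Can equiprobable forwarding match the full throughput of every traffic with constant overload, even when that throughput is far below $U$?
\item Does a constant bound hold for equal link capacities when degrees are unbounded?
\item Can a supervisor with these guarantees be found by neighbor-to-neighbor updates like those of~\cite{Ch10}?
\item What is the best value of $\Gamma$?
\end{enumerate}

\end{document}
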